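# From One Sphere to Many: An Arcsine Law for Asynchronous Rotational Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Must the parameter groups of a normalized network slow their rotation together? For one scale-invariant group, linear decay of the rotational coefficient gives a last-iterate error of order $T^{-1/2}$ under geodesic convexity. We study $K$ groups that follow a common reference schedule, except that each may cool by a further total factor of at most $\kappa$, at times of its own. A randomly sampled iterate loses only a constant from this freedom. We prove that the last iterate loses a power. With the best reference schedule, its worst-case error has order
$$
\Delta G\sqrt{\frac{\min(K,T)^{\alpha}}{T}},\qquad \alpha=\frac2\pi\arccos\frac1{\sqrt\kappa},
$$
where $\Delta$ is the diameter of the domain and $G^2$ bounds the oracle's second moment. The bounds match for all $K$ and $T$, without logarithmic factors. With many groups the rate is $T^{-\arcsin(\kappa^{-1/2})/\pi}$, so one unsynchronized halving per group turns $T^{-1/2}$ into $T^{-1/4}$. The exponent is the critical order of a fractional Hardy inequality. In contrast, the asynchrony generated by norm growth under plain SGD costs only a constant.

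## 1 Introduction

When a loss is invariant to rescaling a parameter group, training moves that group on a sphere. Graldi, Orvieto, and Koloskova (2026) use this description to design schedules for the *rotational coefficient*, the step size on the sphere. They prove a last-iterate bound and show that its minimizer approaches linear decay.

Their theorem concerns one group, with all other parameters frozen. Their experiments train 60 matrices at once and evaluate the bound on the median rotational profile. They also report that targeting one rotational profile for every matrix works better than sharing one learning rate. This raises a question that a single sphere cannot express:

> *If every group follows a good rotational schedule up to a constant factor, does it matter whether the groups cool at the same time?*

Standard arguments suggest that it should matter little. On a bounded domain, a bounded monotone change of metric affects regret only through a constant (Duchi et al., 2011). Last-iterate arguments, however, compare the trajectory with its own past (Shamir and Zhang, 2013; Defazio et al., 2023). Reweighting them to absorb each change of metric can lose a factor exponential in the number of groups. We show that the true loss is polynomial and find its exponent. App. A discusses related work.

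**Our Contributions.**

- **A last-iterate bound for many groups.** We extend the single-group bound to products of spherical caps. Its noise term is multiplied by the power $\alpha$ of a measure of asynchrony.
- **An arcsine law.** We prove a matching lower bound for every positive reference schedule. Each group in the construction changes its cooling factor at most once.
- **Norm growth under plain SGD.** When the cooling factors are the squared norms produced by SGD itself, the single-group bound survives with a larger absolute constant.

## 2 From One Group to Many

### 2.1 Rotational Dynamics on a Product of Spheres

Let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_K$, where each $\mathcal C_i$ is an open cap of radius $\theta\le\pi/2$ in a unit sphere of dimension at least one. Write $d$ for angular distance. The product has diameter $\Delta=2\theta\sqrt K$.

Fix a positive deterministic *reference schedule* $s_1,\dots,s_T$. Group $i$ takes the normalized tangent step
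$$
x_{t+1,i}=\frac{x_{t,i}-s_{t,i}\tilde g_{t,i}}{\|x_{t,i}-s_{t,i}\tilde g_{t,i}\|},
\qquad s_{t,i}=\frac{s_t}{p_{t,i}}. \tag{2.1}
$$
We call $p_{t,i}$ its *cooling factor*.

**Definition 2.1 (Admissible instance).** Fix $\kappa>1$ and $G>0$. An instance is admissible if:

1. $L$ is differentiable and geodesically convex on $\mathcal C$, with a minimizer $x^\star\in\mathcal C$.
2. The point $x_1$ is deterministic, and $x_1,\dots,x_T\in\mathcal C$ almost surely.
3. The oracle is tangent, with $\mathbb E[\tilde g_t\mid\mathcal F_t]=\nabla L(x_t)$ and $\mathbb E\|\tilde g_t\|^2\le G^2$ for $t\le T$. Here $\nabla$ is the Riemannian gradient and $\mathcal F_t$ is the history before draw $t$.
4. The cooling factors are deterministic, and $1\le p_{1,i}\le\dots\le p_{T,i}\le\kappa$.

Let $\mathcal E(s)$ be the supremum of $\mathbb E[L(x_T)-L(x^\star)]$ over admissible instances.

The first three conditions carry the model of Graldi et al. (2026, Theorem 2.3) to a product. The fourth keeps every group within a factor $\kappa$ of the reference. Throughout,
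$$
\alpha=\frac2\pi\arccos\frac1{\sqrt\kappa}\in(0,1),\qquad \beta=\frac\alpha2,\qquad\text{so that}\quad \sqrt\kappa\,\cos\pi\beta=1. \tag{2.2}
$$
The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\kappa$.

### 2.2 A Last-Iterate Bound for Asynchronous Schedules

We keep the coefficient sum, normalized schedule, and schedule-shape cost of the single-group theory:
$$
M=\sum_{t=1}^Ts_t,\qquad \omega_t=\frac{s_t}M,\qquad C_T(\omega)=\omega_T+\sum_{k<T}\frac{\omega_k^2}{\sum_{t>k}\omega_t}.
$$
Define the *asynchrony* by
$$
V=\sum_{t<T}\max_i\log\frac{p_{t+1,i}}{p_{t,i}}\ \le\ \min(K,T)\log\kappa .
$$
Simultaneous changes count once, whereas staggered changes add up.

**Theorem 2.2 (Last-iterate bound for many groups).** *For every non-increasing reference schedule and every admissible instance,*
$$
\mathbb E[L(x_T)-L(x^\star)]\le\frac{2\kappa\Delta^2}{M}+C\,(1+V)^{\alpha}\,G^2M\,C_T(\omega). \tag{2.3}
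$$

*Proof sketch.* We compare each iterate with all earlier ones, using a weight that decays as the lag to the power $-1-\alpha$. Integration by parts gives a fractional energy of the trajectory with a favorable sign, and an unfavorable term at each change of a cooling factor. A Hardy inequality absorbs these terms at the order (2.2). A second comparison, whose memory shortens before each change, controls short lags. App. B contains the proof.

> **Takeaway.** The schedule-shape cost still controls the last iterate, and asynchrony multiplies it by at most a constant times $(1+V)^\alpha$. Gradual changes, with $p_{t+1,i}/p_{t,i}\le1+O(1/T)$, preserve the rate.

## 3 The Optimal Rate under Asynchronous Cooling

### 3.1 Staggered Cooling Moves the Iterate Uphill

The lower bound starts from a Euclidean trajectory with unit reference steps, in which coordinate $i$ cools at time $i$.

**Lemma 3.1 (An ascending trajectory).** *There are an integer $\Lambda\ge2$ and $c_0\in(0,1]$, depending only on $\kappa$, with the following property. For each $n\ge1$ there are vectors $v_j,g_j$, $0\le j<n$, with coordinates indexed by $|i|\le\Lambda n$, such that*
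$$
v_{j,i}=-g_{j,i}\quad(j<i),\qquad v_{j,i}=-g_{j,i}/\kappa\quad(j\ge i).
$$
*The points $X_r=\sum_{q<r}v_q$ satisfy*
$$
\langle g_j,X_r-X_j\rangle\le-c_0\,n^{\alpha-1}|r-j|\qquad(0\le j,r<n). \tag{3.1}
$$
*Moreover, $\|g_j\|_2$, $\|v_j\|_2$, and $\sum_j|v_{j,i}|^3$ are at most $C$, while $\|g_j\|_1$ and $\sum_j|v_{j,i}|$ are at most $Cn^\beta$.*

*Proof sketch.* Each coordinate traces a cusp of shape $|j-i|^\beta$ around its cooling time. This is a discrete form of the function that drives the Hardy inequality. The relevant inner products are ratios of Gamma functions, and (2.2) gives them the required signs. See App. C.1.

By (3.1), some convex function has subgradient $g_j$ and value $c_0n^{\alpha-1}j$ at $X_j$. Every step follows a preconditioned negative subgradient of bounded norm, yet the loss rises by order $n^\alpha$.

### 3.2 The Arcsine Law

**Theorem 3.2 (Lower bound for every schedule).** *Let $\theta\le\pi/4$. For all $K,T\ge1$, all sphere dimensions, and every positive reference schedule,*
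$$
\mathcal E(s)\ge c\,\Delta G\sqrt{\min(K,T)^\alpha/T}.
$$
*This remains true if the cooling factors take only the values $1$ and $\kappa$.*

*Proof sketch.* A schedule with a small sum cannot cross the domain. Otherwise, we divide a final stretch of the run into epochs and make each epoch execute one step of Lemma 3.1. Oracle noise activates the appropriate affine piece of the loss. The slack in (3.1) is used to carry other groups away from the minimizer. See Apps. C.2–C.4.

**Corollary 3.3 (Arcsine law).** *For $\theta\le\pi/4$,*
$$
\inf_s\mathcal E(s)\asymp\Delta G\sqrt{\frac{\min(K,T)^\alpha}{T}},
$$
*and linear decay with $M=(\Delta/G)\sqrt{T/\min(K,T)^\alpha}$ attains this order. For $K\ge T$,*
$$
\inf_s\mathcal E(s)\asymp\Delta G\;T^{-\frac1\pi\arcsin(1/\sqrt\kappa)}.
$$

*Proof.* For $\omega_t\propto T+1-t$, Graldi et al. (2026, App. C.3) compute
$$
C_T(\omega)=\frac4T+\frac{4\sum_{k<T}k^{-1}-6}{T(T+1)}\le\frac8T.
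$$
Combine Theorems 2.2 and 3.2, and use $(1-\alpha)/2=\arcsin(\kappa^{-1/2})/\pi$. ∎

| Cooling range $\kappa$ | Error$/(\Delta G)$ for $K\le T$ | Error$/(\Delta G)$ for $K\ge T$ |
|---|---|---|
| $4/3$ | $K^{1/6}T^{-1/2}$ | $T^{-1/3}$ |
| $2$ | $K^{1/4}T^{-1/2}$ | $T^{-1/4}$ |
| $4$ | $K^{1/3}T^{-1/2}$ | $T^{-1/6}$ |

> **Takeaway.** With many groups, every $\kappa>1$ changes the worst-case exponent, and no reference schedule restores it. Linear decay remains optimal in order, at a smaller amplitude.

## 4 Asynchrony from Norm Growth

The factors above are prescribed, as they are when each matrix receives its own rotational schedule. Plain SGD with a shared learning rate $s_t$ also produces cooling factors. Its raw parameters satisfy $r_{t+1,i}=r_{t,i}-s_t\tilde g_{t,i}/\|r_{t,i}\|$, so their directions follow (2.1) with $p_{t,i}=\|r_{t,i}\|^2$. These factors are random and need not be bounded.

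**Proposition 4.1 (Norm growth costs a constant).** *Suppose $\|r_{1,i}\|=1$ for all $i$, conditions 1–3 of Definition 2.1 hold, and $x_{T+1}\in\mathcal C$ almost surely. With $D^2=\sum_id(x_{1,i},x^\star_i)^2$, every positive schedule satisfies*
$$
\mathbb E[L(x_T)-L(x^\star)]\le\frac{D^2}{2M}+\frac{1+\theta+4\theta^2}{2}\,G^2M\,C_T(\omega).
$$

*Proof sketch.* A squared norm grows only by the squared step, and the noise term already pays for squared steps. See App. B.5.

> **Takeaway.** The source of the cooling matters. A prescribed factor can drop a group's coefficient while that group barely moves. Under plain SGD, a group cools only by rotating.

## 5 Conclusion

We determined the worst-case price of letting parameter groups cool at different times. It is polynomial in the number of groups, with an explicit exponent, even when all groups stay within a constant factor of a tuned linear schedule. This gives a theoretical reason to synchronize rotational profiles. Our hard losses are differentiable but not uniformly smooth, and we have not measured the effect in trained networks.

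## A Related Work

**One step size for all coordinates.** Horizon-dependent schedules give the last iterate the rate $T^{-1/2}$ (Jain et al., 2019; Defazio et al., 2023; Zamani and Glineur, 2025). The cost $C_T$ appears in Schaipp et al. (2025), and Graldi et al. (2026), the closest work to ours, bring it to the sphere. Constant and horizon-free schedules can lose logarithmic factors (Harvey et al., 2019; Beretta et al., 2026; Kornowski and Shamir, 2026). These results use one scalar step size and do not see asynchrony.

**Variable metrics.** Quasi-Fejér arguments (Combettes and Vũ, 2013) multiply the successive distortions of the metric, which here gives $e^V$. Theorem 2.2 replaces this factor by $(1+V)^\alpha$. Slow last iterates are known for AdaGrad (Preobrazhenskaia et al., 2026; Ou and Wang, 2026). Those examples exploit data-dependent step sizes and already occur with a scalar step. Our coefficients are deterministic and stay within a constant factor of a freely chosen schedule.

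**Techniques.** Weighted comparisons with past iterates underlie Zamani and Glineur (2025) and the Zames–Falb multipliers used by Lessard et al. (2016). We prove our Hardy inequality by the supersolution method of Fitzsimmons (2000), in the form given by Bogdan and Dyda (2011). Our hard loss activates affine pieces in sequence, as in Harvey et al. (2019). Its coefficients are the fractional-differencing weights of Hosking (1981).

## B Proofs of the Upper Bounds

**Proof outline.** App. B.1 writes one-step progress in continuous time. App. B.2 proves the Hardy inequality. App. B.3 bounds the average rise of the loss on a window, and App. B.4 applies this bound to shrinking tails.

### B.1 One-Step Progress

We use the distance comparison of Graldi et al. (2026, App. B.3). Let $x,y$ lie in a cap of radius $\theta\le\pi/2$, let $g$ be tangent at $x$, and set $x^+=(x-sg)/\|x-sg\|$ with $s>0$. Then
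$$
d(x^+,y)^2\le d(x,y)^2+2s\langle g,\operatorname{Log}_xy\rangle+(1+\theta)s^2\|g\|^2. \tag{B.1}
$$

Put $b_t=\mathbb E[L(x_t)-L(x^\star)]$. Convexity bounds $L(x)-L(y)$ by $\|\nabla L(x)\|$ times the distance from $x$ to $y$. Also $\mathbb E\|\nabla L(x_t)\|^2\le G^2$, and group $i$ moves by at most $s_{t,i}\|\tilde g_{t,i}\|$. Hence $b_t\le\Delta G$ and $|b_{t+1}-b_t|\le s_tG^2$.

Apply (B.1) to group $i$, multiply by $p_{t,i}/(2s_t)$, and sum over $i$. For $t<T$ and $y\in\{x^\star,x_1,\dots,x_t\}$, unbiasedness and convexity give
$$
\mathbb E[L(x_t)-L(y)]+\sum_i\frac{p_{t,i}}{2s_t}\,\mathbb E\big[d(x_{t+1,i},y_i)^2-d(x_{t,i},y_i)^2\big]\le\tfrac32s_tG^2. \tag{B.2}
$$
With $y=x^\star$, summation by parts yields $\sum_{t<T}s_tb_t\le\frac\kappa2\Delta^2+\frac32G^2\sum_{t<T}s_t^2$. Thus a randomly sampled iterate retains the rate $T^{-1/2}$.

Now set $u_t=\sum_{k<t}s_k$ and $U=u_T$. Draw independent uniform variables $\xi_t\in(0,1)$, independently of the run. On $[u_t,u_{t+1})$, let $x(u)$ equal $x_t$ before time $u_t+\xi_ts_t$ and $x_{t+1}$ afterwards, and set $s(u)=s_t$ and $p_i(u)=p_{t,i}$. Put $x(U)=x_T$, and define
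$$
b(u)=\mathbb E[L(x(u))-L(x^\star)],\qquad d_i(u,v)^2=\mathbb E\,d(x_i(u),x_i(v))^2.
$$
Then $b$ interpolates the $b_t$ linearly and is $G^2$-Lipschitz. Each $d_i$ is a bounded pseudometric. Its square is Lipschitz and piecewise linear in each variable.

**Lemma B.1 (Continuous progress).** *For $v<u$, with $u$ outside the grid $\{u_t\}$,*
$$
b(u)-b(v)+\frac12\sum_ip_i(u)\,\partial_ud_i(u,v)^2\le3G^2s(u). \tag{B.3}
$$
*The same holds with $x(v)$ replaced by $x^\star$ and $b(v)$ by $0$.*

*Proof.* Let $u\in(u_t,u_{t+1})$. If $v\le u_t$, or if the comparator is $x^\star$, average (B.2) over the comparator and use $b(u)\le b_t+s_tG^2$.

If $u_t<v<u$, then $d_i(u,v)^2=\frac{u-v}{s_t}\,\mathbb E\,d(x_{t,i},x_{t+1,i})^2$. The left side of (B.3) is then at most $s_tG^2+\frac12s_tG^2$. ∎

### B.2 A Hardy Inequality across One Cooling Time

Let $\lambda(m)=\max(m,1)^{-1-\alpha}$ for $m\ge0$, and let $p^\tau(u)=1+(\kappa-1)\mathbf 1_{u\ge\tau}$. For $\rho:\mathbb R\to\mathbb R$, define the local remainder
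$$
\mathcal R_\tau(\rho)=\iint_{|u-v|\le1}(\rho(u)-\rho(v))^2\,du\,dv+\int_{\tau-2}^{\tau+2}\rho(u)^2\,du .
$$

**Lemma B.2 (Hardy inequality).** *For every $\tau$ and every bounded measurable $\rho$,*
$$
(\kappa-1)\int_{v<\tau}\lambda(\tau-v)\rho(v)^2\,dv\le\iint_{v<u}p^\tau(u)\,|\lambda'(u-v)|\,(\rho(u)-\rho(v))^2\,du\,dv+C\,\mathcal R_\tau(\rho).
$$

*Proof.* By translation, take $\tau=0$.

*Step 1: an exact solution without truncation.* Define
$$
J_0(u,v)=\frac{(1+\alpha)\,p^0(\max(u,v))}{|u-v|^{2+\alpha}},\qquad
Y_0(u)=\begin{cases}|u|^\beta,&u<0,\\ \kappa^{-1/2}u^\beta,&u\ge0.\end{cases}
$$
We claim that, for $u\neq0$,
$$
\mathrm{p.v.}\!\int J_0(u,v)\,(Y_0(u)-Y_0(v))\,dv=(\kappa-1)\mathbf 1_{u<0}\,|u|^{-1-\alpha}\,Y_0(u). \tag{B.4}
$$
Two integrals enter the calculation:
$$
Q=(1+\alpha)\int_0^\infty\frac{v^\beta\,dv}{(1+v)^{2+\alpha}}=\frac{\Gamma(1+\beta)^2}{\Gamma(1+\alpha)},
$$
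$$
P=(1+\alpha)\,\mathrm{p.v.}\!\int_0^\infty\frac{1-v^\beta}{|1-v|^{2+\alpha}}\,dv=(1+\alpha)\int_0^1\frac{(1-v^\beta)^2}{(1-v)^{2+\alpha}}\,dv .
$$
The last equality substitutes $v\mapsto1/v$ on $(1,\infty)$. This changes the principal-value cutoff $\varepsilon$ by $O(\varepsilon^2)$, at a vanishing cost $O(\varepsilon^{1-\alpha})$.

The integral $\int_0^1(1-v^\beta)^2(1-v)^{y-1}dv$ is analytic for $\operatorname{Re}y>-2$. It therefore equals the continuation of $\mathrm B(1,y)-2\mathrm B(1+\beta,y)+\mathrm B(1+\alpha,y)$, where $\mathrm B$ is the Beta function. At $y=-1-\alpha$ the last term vanishes. The reflection formula and (2.2) give
$$
P+1=\frac{2\Gamma(1+\beta)\Gamma(-\alpha)}{\Gamma(-\beta)}=\frac{2\sin\pi\beta}{\sin\pi\alpha}\,Q=\sqrt\kappa\,Q .
$$
At $u=-1$, the left side of (B.4) equals $P+\kappa-\sqrt\kappa\,Q=\kappa-1$. At $u=1$, it equals $\sqrt\kappa\,(P+1-\sqrt\kappa\,Q)=0$. Homogeneity proves (B.4).

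*Step 2: a supersolution after truncation.* Put
$$
Y=Y_0+\mathbf 1_{[-1,1]},\qquad J=J_0\mathbf 1_{|u-v|>1}+A\mathbf 1_{|u-v|\le1},\qquad \mathcal LY(u)=\int J(u,v)(Y(u)-Y(v))\,dv .
$$
For $|u|>2$ and $0<m\le1$, Taylor's theorem gives
$$
2Y_0(u)-Y_0(u+m)-Y_0(u-m)\asymp m^2|u|^{\beta-2}.
$$
Removing $|u-v|\le1$ from (B.4) therefore changes it by $O(|u|^{\beta-2})$. The indicator in $Y$ contributes $O(|u|^{-2-\alpha})$. The new local term contributes at least $cA|u|^{\beta-2}$, which dominates both errors for a large $A=A(\kappa)$.

For $|u|\le2$, the ratio $\mathcal LY/Y$ is bounded, since $Y\ge\kappa^{-1/2}$. Thus
$$
\frac{\mathcal LY(u)}{Y(u)}\ge(\kappa-1)\,\lambda(|u|)\,\mathbf 1_{u<0}-C\,\mathbf 1_{|u|\le2}. \tag{B.5}
$$

*Step 3: integration.* Write $\mathcal D(\rho)=\iint_{v<u}J(u,v)(\rho(u)-\rho(v))^2$. The arithmetic–geometric mean inequality gives
$$
(\rho(u)-\rho(v))^2\ge\rho(u)^2\,\frac{Y(u)-Y(v)}{Y(u)}+\rho(v)^2\,\frac{Y(v)-Y(u)}{Y(v)}.
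$$
For compactly supported $\rho$, integrating yields $\mathcal D(\rho)\ge\int\rho^2\,\mathcal LY/Y$. With (B.5), this is the claim.

For general $\rho$, take a compactly supported Lipschitz cutoff $0\le\chi\le1$ that equals one near zero, and put $\chi_R=\chi(\cdot/R)$. Since $J\le C|u-v|^{-2-\alpha}$, scaling gives $\mathcal D(\chi_R)=O(R^{-\alpha})$. Apply the inequality to $\rho\chi_R$, use
$$
\mathcal D(\rho\chi_R)^{1/2}\le\mathcal D(\rho)^{1/2}+\|\rho\|_\infty\,\mathcal D(\chi_R)^{1/2},
$$
and let $R\to\infty$. ∎

### B.3 The Average Rise on a Window

**Lemma B.3 (Window bound).** *Let $a<U$. Suppose that $b(u)\ge b(a)$ and $3G^2s(u)\le\delta$ on $[a,U)$. Then*
$$
\frac1{U-a}\int_a^U(b(u)-b(a))\,du\le C\delta\,(1+V)^\alpha .
$$

*Proof.* Multiplying time and every $d_i^2$ by the same factor preserves the left side of (B.3). We may therefore take the window to be $[0,W]$ with $W=1+V$. Subtract $b(0)$, so that $b\ge0$ and $b(0)=0$.

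Extend the path and the right-continuous factors $p_i$ constantly on both sides of the window. Then (B.3) holds with right side $\delta$ for almost every $u\in(0,W)$ and all $v<u$. Outside the window, $\partial_ud_i^2=0$.

*Step 1: a comparison with short memory.* Define
$$
V(u)=\sum_{\tau\le u}\max_i\log\frac{p_i(\tau)}{p_i(\tau-)},\qquad \gamma(u)=e^{-u/2-2V(u)},\qquad \mu(u)=\frac{2\gamma(u)}{\int_u^\infty\gamma}.
$$
Then $\mu\ge1$, and $\mu'=(\mu^2-\mu)/2$ between jumps. Also
$$
\int_0^W\mu=2\log\frac{\int_0^\infty\gamma}{\int_W^\infty\gamma}\le W+4V\le5W .
$$
At a jump $\tau$, put $r=p_i(\tau)/p_i(\tau-)\ge1$. Since $\mu(\tau-)\ge r^2\mu(\tau)$, the product $p_i\mu$ drops by at least
$$
p_i(\tau-)(r^2-r)\ge p_i(\tau)-p_i(\tau-). \tag{B.6}
$$

Let $\pi_u$ be the probability measure on $(-\infty,u)$ with density $\mu(v)\exp(-\int_v^u\mu)$. Write $\bar f(u)=\int f\,d\pi_u$, so that $\bar f'=\mu(f-\bar f)$. Set $e_i(u)=\int d_i(u,v)^2\,\pi_u(dv)$. This function vanishes for $u\le0$, decays exponentially for $u>W$, and satisfies
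$$
e_i'+\mu e_i=\int\partial_ud_i(u,v)^2\,\pi_u(dv).
$$
Average (B.3) against $\pi_u$, multiply by $\mu(u)$, and integrate over the window:
$$
\bar b(W)+\frac12\sum_i\int_{\mathbb R}p_i\mu\,(e_i'+\mu e_i)\,du\le5\delta W .
$$
Integrate by parts, using $\bar b(W)\ge0$, $\mu'\le\mu^2/2$, and (B.6). This gives
$$
\sum_i\Big(\frac12\int\mu^2e_i\,du+\int e_i\,dp_i\Big)\le10\,\delta W. \tag{B.7}
$$

*Step 2: the local remainder.* Fix $i$ and $\tau$, and let $\rho(u)=d_i(\tau,u)$. The triangle inequality gives $|\rho(u)-\rho(v)|\le d_i(u,v)$. Consequently,
$$
|\rho-\bar\rho|\le\sqrt{e_i},\qquad|\bar\rho'|\le\mu\sqrt{e_i},\qquad|\bar\rho(\tau)|\le\sqrt{e_i(\tau)}.
$$
Split $\rho=\bar\rho+(\rho-\bar\rho)$ and apply Cauchy–Schwarz to the increments of $\bar\rho$. Since $\mu\ge1$,
$$
\mathcal R_\tau(\rho)\le C\Big(e_i(\tau)+\int\mu^2e_i\,du\Big). \tag{B.8}
$$

*Step 3: a comparison with long memory.* Put $k(m)=\int_m^\infty\lambda$. Multiply (B.3) by $\lambda(u-v)$ and integrate over $v<u$ and $0<u<W$. Integration by parts in $u$ gives
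$$
\int_0^Wk(W-u)\,b(u)\,du\le k(0)\,\delta W+\frac12\sum_iI_i, \tag{B.9}
$$
where
$$
I_i=\int dp_i(\tau)\int_{v<\tau}\lambda(\tau-v)\,d_i(\tau,v)^2\,dv-\iint_{v<u}p_i(u)\,|\lambda'(u-v)|\,d_i(u,v)^2\,du\,dv .
$$

The measure $dp_i/(\kappa-1)$ has mass at most one. Hence
$$
\int p^\tau(u)\,\frac{dp_i(\tau)}{\kappa-1}\le1+p_i(u)-p_i(-\infty)\le p_i(u).
$$
Apply Lemma B.2 to $\rho=d_i(\tau,\cdot)$ and integrate against this measure. By (B.8),
$$
I_i\le C\Big(\int e_i\,dp_i+\int\mu^2e_i\,du\Big).
$$
By (B.7), the right side of (B.9) is at most $C\delta W$. On the left, $k(W-u)\ge k(W)=W^{-\alpha}/\alpha$. Therefore $W^{-1}\int_0^Wb\le C\delta W^\alpha$. ∎

### B.4 From Windows to the Last Iterate

*Proof of Theorem 2.2.* For $T=1$, use $b_1\le\Delta G\le\Delta^2/M+G^2M$. Let $T\ge2$. Monotonicity gives $s_T\le U$, so $U=M-s_T\ge M/2$. Define
$$
\mathcal T_j=[U-2^{-j}U,\,U],\qquad m_j=\min_{\mathcal T_j}b,\qquad\sigma_j=s(U-2^{-j}U).
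$$

*Step 1: a good starting time.* Integrate (B.3) with comparator $x^\star$ over $\mathcal T_1$. Each squared distance is at most $4\theta^2$, and $p_i\le\kappa$ is non-decreasing. Integration by parts gives $m_1\le\kappa\Delta^2/U+3G^2\sigma_1$.

*Step 2: shrinking the tail.* Let $a$ minimize $b$ on $\mathcal T_j$. If $a\in\mathcal T_{j+1}$, then $m_{j+1}=m_j$. Otherwise $\mathcal T_{j+1}$ fills at least half of $[a,U]$, and Lemma B.3 gives
$$
m_{j+1}\le m_j+C(1+V)^\alpha G^2\sigma_j .
$$
Stop at the first $j_*\ge1$ with $2^{-j_*}U\le s_T$. Since $b$ is $G^2$-Lipschitz, $b_T\le m_{j_*}+G^2s_T$.

*Step 3: recovering the shape cost.* Suppose $j=1$ or $1\le j<j_*$. The interval $\mathcal T_{j-1}\setminus\mathcal T_j$ has length $2^{-j}U$. On it, $s(u)\ge\sigma_j$ and $M-u\le4\cdot2^{-j}U$. The sum of these $\sigma_j$ is therefore at most
$$
4\int_0^U\frac{s(u)}{M-u}\,du\le4\sum_{k<T}\frac{s_k^2}{\sum_{t>k}s_t}=4\big(MC_T(\omega)-s_T\big).
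$$
Combining the three steps proves (2.3). ∎

### B.5 Norm Growth

*Proof of Proposition 4.1.* Tangency gives $p_{t+1,i}-p_{t,i}=s_t^2\|\tilde g_{t,i}\|^2/p_{t,i}$, so $p_{t,i}\ge1$. Put $E_t(y)=\sum_ip_{t,i}\,d(x_{t,i},y_i)^2$. By (B.1) and $d\le2\theta$,
$$
E_{t+1}(y)\le E_t(y)+2s_t\langle\tilde g_t,\operatorname{Log}_{x_t}y\rangle+(1+\theta+4\theta^2)s_t^2\|\tilde g_t\|^2 .
$$

We finish with the weighted-tail argument of Defazio et al. (2023). Let
$$
W_k=\sum_{t\ge k}s_t,\qquad A_k=\frac1{W_k}\sum_{t\ge k}s_tb_t,\qquad \eta=\frac{(1+\theta+4\theta^2)G^2}2 .
$$
Take expectations and telescope, first with $y=x^\star$ and then with $y=x_k$:
$$
A_1\le\frac{D^2}{2M}+\frac{\eta}{W_1}\sum_ts_t^2,\qquad A_k-b_k\le\frac\eta{W_k}\sum_{t\ge k}s_t^2 .
$$
Insert these bounds into the identity $b_T=A_1+\sum_{k<T}\frac{s_k}{W_{k+1}}(A_k-b_k)$. Since $s_k/(W_kW_{k+1})=1/W_{k+1}-1/W_k$, the coefficient of $\eta$ is $s_T+\sum_{t<T}s_t^2/W_{t+1}=MC_T(\omega)$. ∎

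## C Proof of the Lower Bound

### C.1 The Ascending Trajectory

*Proof of Lemma 3.1.* Let
$$
a_k=\frac{\Gamma(k+\beta)}{\Gamma(\beta)\,k!}\asymp(k+1)^{\beta-1}
$$
be the Taylor coefficients of $(1-z)^{-\beta}$. Define two sequences on $\mathbb Z$ by
$$
(f_k,\tilde f_k)=\begin{cases}(a_{-1-k},\ a_{-1-k}),&k<0,\\ (-\kappa^{-1/2}a_k,\ -\kappa^{1/2}a_k),&k\ge0.\end{cases}
$$
Set $v_{j,i}=f_{j-i}$ and $g_{j,i}=-\tilde f_{j-i}$. The step relation holds by definition, and the norm bounds follow from $0<\beta<1/2$. It remains to prove (3.1).

*Step 1: sums over all coordinates.* Put
$$
H(y)=\frac{\Gamma(y+\alpha)}{\Gamma(\alpha)\Gamma(y+1)}.
$$
This function is positive and decreasing for $y>-\alpha$, because $\Gamma'/\Gamma$ is increasing. Squaring the generating function gives $\sum_{k=0}^ma_ka_{m-k}=H(m)$. For $m\ge0$, Gauss's hypergeometric summation, the reflection formula, and (2.2) give
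$$
2\sum_{k\ge0}a_ka_{k+m}=\frac{2\,\Gamma(1-\alpha)\,\Gamma(m+\beta)}{\Gamma(\beta)\Gamma(1-\beta)\Gamma(m+1-\beta)}=\sqrt\kappa\,H(m-\beta).
$$

Let $S_m=\sum_{k\in\mathbb Z}\tilde f_{k+m}f_k$. Split this sum according to the signs of $k$ and $k+m$. We obtain $S_0=\sqrt\kappa\,H(-\beta)$ and, for $m\ge1$,
$$
S_m=\sqrt\kappa\,\big[H(m-\beta)-H(m-1)\big]\le0,\qquad
S_{-m}=\sqrt\kappa\,H(m-\beta)-\kappa^{-1/2}H(m-1).
$$
Since $H(m-\beta)\ge H(m)$, every $1\le l\le n$ satisfies
$$
\sum_{m=0}^{l-1}S_{-m}\ge(\kappa^{1/2}-\kappa^{-1/2})\sum_{m=0}^{l-1}H(m)\ge c\,l\,n^{\alpha-1}. \tag{C.1}
$$

*Step 2: truncation.* For $0\le j,q<n$,
$$
\langle g_j,v_q\rangle=-S_{j-q}+R_{jq},\qquad R_{jq}=\sum_{|i|>\Lambda n}\tilde f_{j-i}f_{q-i}.
$$
In each term, $j-i$ and $q-i$ have the same sign and have size comparable to $|i|$. Each term is therefore positive, and $R_{jq}\asymp(\Lambda n)^{\alpha-1}$ uniformly in $\Lambda\ge2$.

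For $r<j$, the sign of $S_m$ gives
$$
\langle g_j,X_j-X_r\rangle\ge c\,(j-r)(\Lambda n)^{\alpha-1}.
$$
For $r>j$, (C.1) gives
$$
\langle g_j,X_r-X_j\rangle\le-(r-j)\,n^{\alpha-1}\big(c-C\Lambda^{\alpha-1}\big).
$$
Choosing $\Lambda$ large proves (3.1). ∎

### C.2 Admissible Losses in Angular Coordinates

In each cap, choose a great-circle arc through the center, with signed angle $\phi_i\in(-\theta,\theta)$. Let $o_i^\pm$ be its endpoints, at angles $\pm\theta$. On the cap, the distances to these endpoints lie in $(0,2\theta)\subset(0,\pi/2)$. The functions $d(x_i,o_i^\mp)-\theta$ are therefore smooth and geodesically convex. On the arc, they equal $\pm\phi_i$ and their gradients are tangent to it.

Every affine function of the angles is a constant plus a nonnegative combination of the $\pm\phi_i$. It thus extends to a smooth geodesically convex function on $\mathcal C$. The squared distance to the center extends $\phi_i^2$ in the same way.

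We also use the smoothed maximum
$$
\operatorname{smax}_\varepsilon(a)=\mathbb E\max_k(a_k+\varepsilon\xi_k),
$$
where the $\xi_k$ are independent and uniform on $[-1,1]$. It is convex, differentiable, non-decreasing in each argument, and at least $\max_ka_k$. It equals $a_k$ whenever $a_k$ exceeds all other entries by at least $2\varepsilon$.

Consequently, nonnegative combinations of squared angles and smoothed maxima of affine functions extend to differentiable geodesically convex losses. With noise tangent to the arcs, the iteration stays on them and reads
$$
\phi_{t+1,i}=\phi_{t,i}-\arctan(s_t\tilde g_{t,i}/p_{t,i}).
$$
We work in these coordinates from now on.

**Lemma C.1 (Quadratic instances).** *Let $W\ge\Delta/G$.*

*(a) If $\sum_{t<T}s_t\le W$, then $\mathcal E(s)\ge c\Delta^2/W$.*

*(b) If $q<T$ and $\sum_{q<t<T}s_t\le W$, then $\mathcal E(s)\ge\frac cW\min\{\Delta^2,\ G^2\sum_{q\le t<T}s_t^2\}$.*

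*Proof.* Take $p\equiv1$ and $L=\|\phi\|^2/(4W)$, whose gradient has norm at most $G$. An exact step with $s_t\le W$ multiplies each angle by a number in $[1-s_t/(2W),1]$. Steps with sum at most $W$ therefore preserve at least half of each angle. For (a), start with all angles equal to $\theta/2$.

For (b), start at zero. Whenever $q\le t<T$ and the iterate is still zero, let the oracle return $\pm s_t^{-1}\tan(\theta/2)\,(1,\dots,1)$, with a fair sign, with probability $\min\{1,G^2s_t^2/\Delta^2\}$. In all other cases it returns the gradient. This oracle is admissible. A jump occurs with probability at least $\frac12\min\{1,G^2\sum_{q\le t<T}s_t^2/\Delta^2\}$. After a jump, all final angles have magnitude at least $\theta/4$. ∎

### C.3 Executing the Trajectory with a Given Schedule

**Proposition C.2 (Transport away from the minimizer).** *Suppose $s_t\ge\sigma>0$ at $m\ge1$ times $t_1<\dots<t_m<T$. Let $W\ge\max\{\Delta/G,\sum_{t_1\le t<T}s_t\}$ and $B=4W/(m\sigma)$. Then*
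$$
\mathcal E(s)\ge\frac cW\min\big\{\Delta^2,\ B^{-2}G^2\sigma^2m\,\min(m,K)^\alpha\big\}.
$$

*Proof.* Note that $B\ge4$. Lemma C.1(b) gives the claim if $m<4$, if $K<2\Lambda+3$, or if $B^2>m^\alpha$. In the remaining case, set
$$
n=\min\Big\{\Big\lfloor\frac m4\Big\rfloor,\Big\lfloor\frac K{2\Lambda+3}\Big\rfloor\Big\},\qquad
\nu=\Big\lfloor\frac m{4n}\Big\rfloor,\qquad
R=\Big\lfloor\frac K{(2\Lambda+3)n}\Big\rfloor .
$$
Then $n\asymp\min(m,K)$, $n\nu\asymp m$, and $nR\asymp K$.

We build a loss in angles $w\in\mathbb R^{2\Lambda n+1}$ and $y,z\in\mathbb R^n$. The full loss is the sum of $R$ copies on disjoint groups, and the run starts at zero. A length scale $\ell\le n^{-\beta}$ will be fixed in Step 5.

*Step 1: blocks and epochs.* Each pair $(t_{2k-1},t_{2k})$ defines a block. We call step $t_{2k-1}$ its *kick* and the steps $t_{2k-1}<t\le t_{2k}$ its *pushes*. Keep only the $n\nu\le m/4$ blocks with the smallest sums of push coefficients. At least $m/4$ blocks have a sum as large as every kept one. Each kept sum therefore lies in $[\sigma,B\sigma]$.

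Divide the time from the first kept kick to $T$ into epochs $j=0,\dots,n-1$. Each epoch starts at a kept kick and contains $\nu$ kept blocks. Let $M_j\ge\nu\sigma$ be the sum of its push coefficients, and let $N_j$ be the sum of all its coefficients with $t<T$.

Call epoch $j$ *good* if
$$
N_j+\dots+N_r\le2(r-j+1)W/n\qquad\text{for all }j\le r<n .
$$
Scanning from the left covers the other epochs by disjoint intervals that violate this inequality. Since $\sum_jN_j\le W$, at least $n/2$ epochs are good.

Put $\zeta=\sqrt{c_0}\,n^{\beta-1}$. Set $\zeta_j=\zeta$ on good epochs and $\zeta_j=0$ on the others. In epoch $j$, the cooling factor of $w_i$ is $1$ if $j<i$ and $\kappa$ if $j\ge i$. Earlier steps use the factors of epoch $0$. All other cooling factors equal $1$.

*Step 2: the planned motion of $w$ and $z$.* We first prescribe the gradients, and in Step 4 we give a loss that has them. Every step uses the gradient of $\|z\|^2/(4W)$. Each push of epoch $j$ adds the gradient $\ell g_j/M_j$ in $w$ and $-\ell\zeta_j/M_j$ in every $z_i$.

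A push changes $w_i$ by $\arctan(\ell v_{j,i}s_t/M_j)$. Since $|\arctan a-a|\le|a|^3/3$, Lemma 3.1 shows that throughout epoch $r$,
$$
w/\ell=X_r+\chi v_r+e,\qquad0\le\chi\le1,\qquad\|e\|_\infty\le C\ell^2. \tag{C.2}
$$

All $z_i$ share one value $\bar z$. It changes by $\arctan(a-a')$, where $a'=s_t\bar z/(2W)$, and $a=s_t\ell\zeta_j/M_j\le1$ at a push while $a=0$ otherwise. For $a'\ge0$,
$$
\tfrac\pi4a-a'\le\arctan(a-a')\le a .
$$
Put $Z=\ell\sum_j\zeta_j\in[\ell\zeta n/2,\ \ell\zeta n]$. By induction $0\le\bar z\le Z$, so the terms $a'$ sum to at most $Z/2$. At time $T$,
$$
\bar z\ge(\pi/4-1/2)Z\ge\ell\zeta n/8. \tag{C.3}
$$

Let $Z_j$ be the planned value of $\bar z$ at the start of epoch $j$. During any epoch $q$, the upward moves of $\bar z$ total at most $\ell\zeta$, and the downward moves total at most $ZN_q/(2W)$. For good $j$, it follows that
$$
Z_j-\bar z\le\ell\zeta\,(|r-j|+1)\ \text{ in epoch }r,\qquad Z_j-\bar z\ge-\ell\zeta\ \text{ in epoch }j. \tag{C.4}
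$$

*Step 3: the affine pieces.* Define
$$
\Psi_j(w,z)=\langle g_j,\,w/\ell-X_j\rangle+\frac{\zeta_j}\ell\sum_{i=1}^n(Z_j-z_i).
$$
By (C.2) and the norm bounds, the first term equals $\langle g_j,X_r-X_j\rangle+O(1)$ in epoch $r$. By (C.4), the second is at most $c_0n^{\alpha-1}(|r-j|+1)$, and it is at least $-1$ in epoch $j$. Now (3.1) gives a constant $C_*=C_*(\kappa)$ such that
$$
\Psi_j\le C_*\ \text{ at all times},\qquad\Psi_j\ge-C_*\ \text{ during epoch }j. \tag{C.5}
$$

*Step 4: the loss and the oracle.* Put $h=(\ell/\sigma)\sqrt{8C_*/\nu}$, so that $C_*\ell^2/M_j\le\sigma h^2/8$. Step 5 will ensure $B\sigma h\le1$. Define
$$
F_j^\pm=\frac{\ell^2}{M_j}\Psi_j\pm hy_j-\frac{\sigma h^2}4,\qquad
L=\frac{\|z\|^2}{4W}+\operatorname{smax}_\varepsilon\big(0,F_0^+,F_0^-,\dots,F_{n-1}^+,F_{n-1}^-\big),
$$
with $\varepsilon=\sigma h^2/32$.

The oracle is exact except at kept kicks. At a kick $t$ in epoch $j$, it adds $\pm s_t^{-1}\tan Y$ to the $y_j$ component, with a fair sign. Here
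$$
Y=\sum_{t'}\arctan(s_{t'}h)\le B\sigma h,
$$
and the sum runs over the pushes of that block.

We check by induction that $(w,z)$ follows the plan and that $y=0$ outside pushes.

- If $y_j=0$, then (C.5) gives $F_j^\pm\le-\sigma h^2/8$. Outside pushes, the smoothed maximum therefore vanishes locally, as planned.
- A kick in epoch $j$ sends $y_j$ to $Y$ or $-Y$. By symmetry, take $Y$.
- The last push of the block has coefficient at least $\sigma$. Before each push, we thus have $y_j\ge\arctan(\sigma h)\ge\sigma h/2$. By (C.5), $F_j^+\ge\sigma h^2/8$ and every other entry is at most zero. The smoothed maximum equals $F_j^+$ locally, which gives the planned gradient.
- Each push $t'$ lowers $y_j$ by $\arctan(s_{t'}h)$, so the block ends with $y_j=0$.

This completes the induction. The extended loss is nonnegative and vanishes at the initial point, which is therefore a minimizer.

*Step 5: choosing the scale.* The coordinates of $w$ and $z$ stay below $C\ell n^\beta$ in magnitude. Since $B\le m^\beta\le C(n\nu)^\beta$, we also have
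$$
|y_j|\le B\sigma h\le CB\ell/\sqrt\nu\le C\ell n^\beta .
$$

Within one copy, the quadratic has gradient norm at most $\sqrt n\,Z/(2W)\le\ell/(\nu\sigma)$, because $W\ge m\sigma$. An affine piece has gradient norm at most $C\ell/(\nu\sigma)+h$. The noise has norm at most $2Bh$. The oracle of the full loss therefore has norm at most $C\sqrt R\,B\ell/(\sigma\sqrt\nu)$.

Choose
$$
\ell^2=c\,\min\Big\{\theta^2n^{-\alpha},\ \frac{G^2\sigma^2\nu}{B^2R}\Big\}
$$
with $c$ small. Then $\ell\le n^{-\beta}$ and $B\sigma h\le1$, all angles stay below $\theta/2$, and the oracle norm is at most $G$. The instance is admissible. By (C.3), its final excess loss is at least
$$
\frac{Rn}{4W}\Big(\frac{\ell\zeta n}8\Big)^2\ge\frac{c\,R\,\ell^2n^{1+\alpha}}W\ge\frac cW\min\big\{Rn\theta^2,\ B^{-2}G^2\sigma^2\nu\,n^{1+\alpha}\big\}.
$$
The estimates for $n$, $n\nu$, and $nR$ give the claim. ∎

### C.4 Selecting the Steps

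*Proof of Theorem 3.2.* Put $N=\min(K,T)$ and $W=2(\Delta/G)\sqrt{T/N^\alpha}\ge2\Delta/G$. We must show that $\mathcal E(s)\ge c\Delta^2/W$.

If $\sum_{t<T}s_t\le W$, apply Lemma C.1(a). Otherwise, let $q$ be the largest index with $\sum_{q\le t<T}s_t>W$. If $s_q\ge W/2$, apply Lemma C.1(b).

In the remaining case, the coefficients with $q<t<T$ have sum in $(W/2,W]$. Those below $W/(4T)$ contribute at most $W/4$. Since $\sum_{k\ge0}(k+1)^{-2}<2$, there is a $k\ge0$ for which those in $[\sigma,2\sigma)$, with $\sigma=2^kW/(4T)$, contribute at least $W/(8(k+1)^2)$. Their number $m$ satisfies
$$
m\ge\xi T,\qquad\xi=\frac{2^{-k}}{4(k+1)^2},\qquad B=\frac{4W}{m\sigma}\le64(k+1)^2 .
$$
Since $\min(m,K)\ge\xi N$,
$$
B^{-2}G^2\sigma^2m\,\min(m,K)^\alpha\ \ge\ c\,\frac{4^k\xi^{1+\alpha}}{(k+1)^4}\cdot\frac{G^2W^2N^\alpha}T\ \ge\ c\,\frac{2^{(1-\alpha)k}}{(k+1)^8}\,\Delta^2\ \ge\ c\,\Delta^2 .
$$
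The last inequality uses $\alpha<1$. Proposition C.2 completes the proof. ∎
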